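# ExitCheck: A Near-Optimal Certificate for Importance Sampling with Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to certify that a proposal distribution has not missed part of an unnormalised target, a question raised by Chatterjee and Diaconis for importance sampling. We resolve it for log-concave targets on $\mathbb R^d$ and arbitrary proposals. We assume no smoothness, no curvature bound, no warm start and no knowledge of the isoperimetric constant of the target. Our diagnostic, *ExitCheck*, evaluates the density ratio at perturbed samples. With $\tilde O(d/\varepsilon)$ evaluations it distinguishes an exact sampler from one with total variation error $\varepsilon$, and we prove that this is optimal up to logarithms. With $\tilde O(d^2/\varepsilon)$ evaluations it estimates the missed mass up to a constant factor and an additive $O(\varepsilon)$. Both versions give valid upper confidence bounds on the normalising constant. The main tool is a Kannan–Lovász–Simonovits inequality in which the covariance of the approximation replaces that of the target.

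## 1 Introduction

Approximate inference replaces a density $p=\pi/Z$, whose normalising constant $Z$ is unknown, by a tractable density $q$ such as a Laplace approximation, a mixture or a normalising flow. Samples from $q$ readily give lower confidence bounds on $Z$. Upper bounds are harder, because they must account for regions that $q$ never visits.

Chatterjee and Diaconis (2018, Section 2) showed that the empirical variance of an importance sampling estimate is an unreliable test of convergence. They called for a diagnostic that is both necessary and sufficient, and proposed the largest normalised weight. They proved its necessity, gave a counterexample to its sufficiency, and established a form of sufficiency for Gibbs measures. Some assumption on the target is unavoidable, since a distant narrow mode escapes any finite number of queries.

In this paper we assume only that the target is log-concave. The weights alone are still insufficient: if $q$ is $p$ conditioned on a small set, they are all equal. One could run a Markov chain from the samples and see whether it finds new mass. However, the usual guarantees for such a chain need a warm start and the covariance of $p$. Neither is available unless $q$ is already known to be accurate.

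We first remove this circularity. For every log-concave $p$ and every $q$ with $q/p$ locally Lipschitz, we prove that

$$
\mathrm{TV}(q,p)\le C\sqrt{\log(2d)}\;\mathbb E_q\Big|\mathrm{Cov}(q)^{1/2}\,\nabla\log\frac q\pi\Big| .
\tag{1}
$$

The constant $C$ is universal, and the right-hand side involves only expectations under $q$.

We then use a nonsmooth form of (1) to build a finite-sample certificate that needs no derivatives. Together with a lower bound, it determines the query complexity of verifying a sampler to be $\tilde\Theta(d/\varepsilon)$. Without a proposal, computing $Z$ to a small constant relative error takes $\Omega(d^2/\log d)$ queries (Rademacher and Vempala, 2008). Verifying is therefore cheaper than computing by a factor of nearly $d$.

## 2 Background

In this section we fix notation and reduce the convergence of importance sampling to a single unknown number.

Let $\pi:\mathbb R^d\to[0,\infty)$ be log-concave with $0<Z=\int\pi<\infty$, and let $p=\pi/Z$. We identify densities with measures, and write $p|_A$ for $p$ conditioned on $A$. The letters $c,C$ denote positive universal constants, $G$ denotes an independent standard Gaussian vector, and $\varepsilon,\delta\in(0,1/2)$. The notation $\tilde O$ hides logarithmic factors in $d$, $1/\varepsilon$ and $1/\delta$.

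We can evaluate $\pi$ and $q$, and we can sample from $q$. The importance weight is $w=\pi/q$, and $\hat Z_n$ is the mean of $n$ independent weights. For a threshold $b>0$, let

$$
A=\{x:\pi(x)\le b\,q(x)\}.
$$

We call $p(A^c)$ the *missed mass*. It governs convergence in both directions:

$$
\mathbb E\Big|\frac{\hat Z_n}Z-1\Big|\le\sqrt{\frac b{nZ}}+2p(A^c),
\qquad
p(A^c)\le2\,\mathbb E\Big|\frac{\hat Z_n}Z-1\Big|\quad\text{if }b\ge4nZ.
$$

The first bound follows by truncating the weights at $b$. The second follows from $p(A^c)\le2\int(p-2nq)_+$ and $\mathbb E\min(\hat Z_n/Z,2)\le\int\min(p,2nq)$.

Accepting $X\sim q$ with probability $w(X)\mathbf 1_A(X)/b$ gives an exact sample from $p|_A$. We can therefore work with the following problem.

> Let $A$ be any measurable set with $p(A)>0$. Given independent samples from $\mu=p|_A$, membership queries to $A$ and evaluations of $\pi$, bound $p(A^c)$ from above.

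Finally, fix $\psi\ge1$ such that every log-concave probability density $\nu$ on $\mathbb R^d$ with $\mathrm{Cov}(\nu)\preceq R^2I$ satisfies

$$
\int|F-\mathrm{med}_\nu F|\,d\nu\le R\psi\int|\nabla F|\,d\nu
\tag{2}
$$

for all locally Lipschitz $F$. Kannan, Lovász and Simonovits (1995) conjectured that a constant $\psi$ suffices. We use the theorem of Klartag (2023) that $\psi=C\sqrt{\log(2d)}$ does. Any improvement carries over to our results.

## 3 The Exit Rate and its Connection to the Missed Mass

We state the isoperimetric inequality in Section 3.1 and derive the diagnostic in Section 3.2.

### 3.1 Isoperimetry at the Scale of the Approximation

We measure the spread of $q$ in a way that requires no moments.

**Definition 1.** A probability measure $q$ has *width at most $\omega$* if $q(x^\top Mx\le\omega^2\operatorname{tr}M)\ge1/2$ for every matrix $M\succeq0$.

By Markov's inequality, $\mathbb E_q[xx^\top]\preceq I$ implies width at most $\sqrt2$.

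**Theorem 1.** *Let $p$ be a log-concave probability density, and let $q=fp$ be a probability density of width at most $\omega$. For every locally Lipschitz $F\ge0$,*

$$
\mathrm{TV}(q,p)\le C\Big(\omega\psi\int|\nabla F|\,dp+\int|F-f|\,dp\Big).
$$

*Proof.* See Appendix A.2. ∎

**Corollary 1.** *If $q=fp$ has finite covariance and $f$ is locally Lipschitz, then (1) holds.*

*Proof.* Choose affine coordinates in which $q$ has mean zero and identity covariance, and take $F=f$. ∎

**Remark 1.** For $q=p|_A$, Theorem 1 says that the boundary measure of $A$ is at least $c\,p(A)p(A^c)/(\omega\psi)$. Here $\omega$ is the width of the set, which can be estimated from the samples. The length $R$ in (2) belongs to the unknown target and may be arbitrarily larger.

### 3.2 ExitCheck: Derivation of the Diagnostic

By Remark 1, a set that misses mass has a large boundary, so a small random step often leaves it. Membership in $A$ is determined by the unnormalised ratio $\pi/q$. We thus evaluate this ratio under a reference distribution other than $q$, a device also used in the log-variance loss (Nüsken and Richter, 2020; Richter et al., 2020).

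Fix an integer $k\ge1$ and a small universal constant $c_0$, and set

$$
\eta=\frac{c_0}{d\sqrt{\log(e/\varepsilon)}},\qquad
\kappa=1+\frac1d,\qquad
\Gamma=1+\frac{\psi}{\eta\sqrt k},\qquad
a(x,y)=\min\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\}.
$$

Let $P$ be the lazy Metropolis kernel. With probability $1/2$ it stays at $x$. Otherwise it proposes $y=x+\eta G$ and accepts with probability $a(x,y)$.

**Definition 2.** For $X\sim\mu$ and $Y\sim P^k(X,\cdot)$, the *exit rate* and the *rejection rate* are

$$
\mathsf{ex}=\mathbb E\big[\mathbf 1\{Y\notin A\}+a(X,\kappa X)\mathbf 1\{\kappa X\notin A\}\big],
\qquad
\mathsf{rej}=\mathbb E\big[1-a(X,X+2\eta G)\big].
$$

The Metropolis steps detect missed mass in the interior of the target. The dilation reaches mass in corners, where Gaussian proposals are mostly rejected. The rejection rate guards against a chain that remains in $A$ because it cannot move.

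Algorithm 1 estimates both rates. It uses $m=\lceil Cd\log^3(4d/\delta)\rceil$, $N=\lceil C\Gamma\log(4/\delta)/\varepsilon\rceil$, and the constant $C_\star$ of Proposition 1 below.

**Algorithm 1: ExitCheck**

> **Input:** $\varepsilon,\delta,k$; samples from $\mu$; oracles for $\pi$ and $A$.
>
> 1. Draw $m$ samples. Change coordinates so that their empirical mean is $0$ and their empirical covariance is $I$.
> 2. Using $N$ fresh samples, compute the empirical averages $\widehat{\mathsf{ex}}$ and $\widehat{\mathsf{rej}}$ in the new coordinates.
> 3. If $\widehat{\mathsf{rej}}>1/800$, return $U=1$.
> 4. Otherwise return $U=\min\{1,\ \varepsilon+2C_\star\Gamma\,\widehat{\mathsf{ex}}\}$.

The empirical covariance is almost surely invertible, since $\mu$ has a density and $m>d$.

## 4 Analytical Results

Section 4.1 shows that $U$ is a valid bound and controls how conservative it is. Section 4.2 shows that the cost for $k=1$ is nearly optimal.

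### 4.1 Validity of the Certificate

Write $V=-\log p$ and $K=1100$. We use two conditions on the coordinates:

- $\mu$ is *tight* if $\mu(x^\top Mx>56^2\operatorname{tr}M)\le1/10$ for all $M\succeq0$.
- $p$ is *rounded* if $V(u)\le\inf V+Kd$ whenever $|u|\le1/K$.

**Lemma 1.** *With probability at least $1-\delta/2$, Step 1 makes $\mu$ tight and, if $p(A)\ge1/5$, also makes $p$ rounded.*

*Proof.* See Appendix A.3. ∎

The condition $p(A)\ge1/5$ is not assumed. Part (a) of the next result certifies it from tightness and the two observable rates.

**Proposition 1.** *There are universal constants $c_0>0$ and $C_\star\ge1$ such that the following hold.*

*(a) If $\mu$ is tight, $\mathsf{rej}\le1/400$ and $C_\star\Gamma\,\mathsf{ex}\le1$, then $p(A)\ge1/5$.*

*(b) If in addition $p$ is rounded, then $p(A^c)\le C_\star\Gamma\,\mathsf{ex}+\varepsilon/2$.*

*(c) If $p$ is rounded and $p(A)\ge1/2$, then $\mathsf{rej}\le1/1600$ and $\mathsf{ex}\le4p(A^c)$.*

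*Proof.* See Appendix A.4. ∎

**Theorem 2.** *For every log-concave $\pi$ and every $A$ with $p(A)>0$, ExitCheck uses $m+N$ samples from $\mu$ and $O(kN)$ queries. With probability at least $1-\delta$,*

$$
p(A^c)\ \le\ U\ \le\ 2\varepsilon+C\,\Gamma\,p(A^c).
$$

*Proof.* See Appendix A.5. ∎

**Remark 2.** Two choices of $k$ are of particular interest.

| Steps $k$ | Samples from $\mu$ | Queries | Upper bound on $U$ |
|---|---|---|---|
| $1$ | $\tilde O(d/\varepsilon)$ | $\tilde O(d/\varepsilon)$ | $2\varepsilon+\tilde O(d)\,p(A^c)$ |
| $\lceil\psi^2/\eta^2\rceil$ | $\tilde O(d+1/\varepsilon)$ | $\tilde O(d^2/\varepsilon)$ | $2\varepsilon+C\,p(A^c)$ |

With the second choice, a small $U$ is necessary and sufficient for a small missed mass, with constants independent of $d$, $p$ and $q$.

**Corollary 2 (normalising constant).** *Let $A=\{\pi\le bq\}$ have $p(A)>0$. Draw proposals until $n=\max\{m+N,\lceil C\varepsilon^{-2}\log(4/\delta)\rceil\}$ have been accepted. Let $T$ be the number drawn, let $\hat Z=bn/T$, and run ExitCheck on the accepted samples. Then $\mathbb ET=nb/(Zp(A))$, and with probability at least $1-2\delta$,*

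$$
\frac{\hat Z}{1+\varepsilon}\le Z\le\frac{\hat Z}{(1-\varepsilon)(1-U)}.
$$

**Corollary 3 (verifying a sampler).** *There is a test that uses $\tilde O(d/\varepsilon)$ samples from $q$ and evaluations of $q$ and $\pi$, with the following guarantee. For every density $q$ and every log-concave $\pi$, with probability at least $1-\delta$, it accepts if $q=p$ and rejects if $\mathrm{TV}(q,p)>\varepsilon$.*

*Proofs.* See Appendix A.6. ∎

### 4.2 Optimality of the Number of Queries

**Theorem 3.** *Let $2^{-d}\le\varepsilon\le1/24$. There is a uniform density $q$ on a polytope such that any test with the guarantee of Corollary 3, for $\delta=1/3$, needs at least*

$$
\frac{c\,d}{\varepsilon\log^2(1/\varepsilon)}
$$

*evaluations of $\pi$ in the worst case. This holds for randomised adaptive tests that know $q$.*

*The same bound holds for any algorithm whose interval covers $Z$ with probability at least $5/6$ for every log-concave $\pi$, and has endpoint ratio at most $1+\varepsilon$ with probability at least $5/6$ when $p=q$.*

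*Proof.* See Appendix A.7. ∎

All targets in this construction give the same constant weight on samples from $q$. Queries at other points are therefore necessary, whatever the sample size.

## 5 Related Work

Common diagnostics for importance sampling use only the observed weights. Examples are the effective sample size, the largest normalised weight (Chatterjee and Diaconis, 2018) and the fitted Pareto index (Vehtari et al., 2024). None can distinguish the instances of Theorem 3. Brown (2026) studies the unreliability of diagnostics for independence Metropolis–Hastings. Bidirectional Monte Carlo (Grosse et al., 2015) gives stochastic upper bounds on $Z$, but needs an exact sample from the target.

Dehaene (2019) and Kasprzak et al. (2022) bound the error of the Laplace approximation under assumptions on higher derivatives. Huggins et al. (2018) bound Wasserstein errors by a Fisher distance, with constants determined by the convexity of the target. Cai et al. (2024) introduced the divergence $\mathbb E_q|\mathrm{Cov}(q)^{1/2}\nabla\log(q/\pi)|^2$ as a variational objective. Corollary 1 shows that it controls $\mathrm{TV}^2$ for every log-concave target, up to a factor $C\log(2d)$.

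Theorem 1 takes (2) as an input and does not improve $\psi$. Passing from concentration to isoperimetry under convexity is the theme of Milman (2009), and Lemma 4 is a Gaussian-channel version of the argument of Ledoux (1994). The additional step here is to compare $p$ with its information projection (Csiszár, 1975) onto measures with bounded second moments. Transport towards that projection forces a set to expand, however small its mass.

Proposition 1 adapts techniques from geometric random walks. These are smoothing a density and shrinking its support to handle corners (Kannan et al., 1997; Lovász and Vempala, 2007), and bounding Gaussian overshoots by half-spaces (Kook et al., 2024). Those works bound mixing times in terms of the geometry of the target and the quality of the start. To our knowledge, no earlier certificate for arbitrary proposals and general log-concave targets uses a nearly linear number of queries.

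## 6 Conclusions

We have given a necessary and sufficient diagnostic for the mass that an arbitrary proposal misses under a log-concave target. We have also determined the cost of verifying a sampler up to logarithmic factors.

The guarantees do not cover multimodal targets. Our constants are large, so the algorithm would need calibration for practical use. We do not know whether the constant-factor guarantee of Remark 2 can be achieved with a subquadratic number of queries.

# Supplementary Material

## A Proofs of the Results

### A.1 Standard Facts

**(F1) Small balls** (Carbery and Wright, 2001). There is a universal $C_0\ge1$ such that $\nu(Q\le u\,\mathbb E_\nu Q)\le C_0\sqrt u$ for every log-concave probability density $\nu$, every nonzero positive semidefinite quadratic form $Q$, and every $u>0$.

**(F2) Displacement convexity** (McCann, 1997). Let $(X_0,X_1)$ be a $W_2$-optimal coupling of two densities with finite second moments. For log-concave $p$, the map $\lambda\mapsto\mathrm{KL}(\mathrm{Law}((1-\lambda)X_0+\lambda X_1)\,\|\,p)$ is convex on $[0,1]$. An optimal coupling conditioned on an event remains optimal for its own marginals (Villani, 2009, Theorem 4.6).

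**(F3) Strong log-concavity.** If $\nu(x)\propto p(x)e^{-|x-y|^2/(2s^2)}$ with $p$ log-concave, then $\mathbb E_\nu|F-\mathbb E_\nu F|\le2s\,\mathbb E_\nu|\nabla F|$ for bounded locally Lipschitz $F$. This combines the contraction theorem of Caffarelli (2000) with the Gaussian inequality of Pisier (1986).

**(F4) Transport and entropy.** If $\nu$ is log-concave and $\mathrm{Cov}(\nu)\preceq R^2I$, then

$$
W_1(\nu',\nu)\le2R\psi\,\big(1+\mathrm{KL}(\nu'\|\nu)\big).
$$

To see this, put $\sigma=R\psi$ and let $g$ be 1-Lipschitz with $\nu$-median zero. Inequality (2) gives $\mathbb E_\nu|g|\le\sigma$ and the usual concentration bound $\nu(g>t)\le\frac12e^{-t/\sigma}$. Thus $\mathbb E_\nu e^{g/(2\sigma)}\le3/2$. The Donsker–Varadhan inequality and Kantorovich duality give the claim.

**(F5) Isotropic densities** (Lovász and Vempala, 2007). If $p$ is log-concave with mean zero and identity covariance, its one-dimensional marginal densities are at most $1$, and $p(|x|>t\sqrt d)\le e^{1-t}$.

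### A.2 Proof of Theorem 1

Write $S^r=\{x:\operatorname{dist}(x,S)\le r\}$ and $E_M=\{x:x^\top Mx\le\operatorname{tr}M\}$.

**Lemma 2.** *Let $\mu_0\le p/a_0$ and $\mu_1\le p/a_1$ be probability densities with $\mu_0(S)=1$ and $W_1(\mu_0,\mu_1)\le W$. For every $\lambda\in[0,1]$,*

$$
p(S^{3\lambda W})\ge\tfrac14\,a_0^{1-\lambda}a_1^\lambda .
$$

*Proof.* Condition a $W_1$-optimal coupling on the event $|x-y|\le2W$, which has probability at least $1/2$. The new marginals are at most $2p/a_i$, and their $W_2$ distance is at most $2W$.

Take a $W_2$-optimal coupling of these marginals and condition it on $|x-y|\le3W$. This event has probability at least $5/9$. The resulting coupling is optimal, and its marginals are at most $4p/a_i$. Its interpolant $\mu_\lambda$ is concentrated on $S^{3\lambda W}$. By (F2),

$$
\log\frac1{p(S^{3\lambda W})}\le\mathrm{KL}(\mu_\lambda\|p)\le(1-\lambda)\log\frac4{a_0}+\lambda\log\frac4{a_1}.\qquad∎
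$$

**Lemma 3.** *Let $R=100C_0$ and $r=50R\psi$. Suppose some probability measure $q\ll p$ has width at most $1$. Then at least one of the following holds.*

*(i) $\mathbb E_p[xx^\top]\preceq R^2I$.*

*(ii) There is $M\succeq0$ such that $p(S^r)\ge8p(S)$ for every measurable $S\subseteq E_M$.*

*Proof.* On the positive semidefinite cone, consider the continuous function

$$
\Phi(M)=\log\int e^{-x^\top Mx}\,dp+R^2\operatorname{tr}M .
$$

Since $q(E_M)\ge1/2$ for all $M$ and $q\ll p$, we have $\alpha:=\inf_Mp(E_M)>0$. Hence $\Phi(M)\ge\log\alpha+(R^2-1)\operatorname{tr}M$, so $\Phi$ has a minimiser $M$. Put

$$
Q(x)=x^\top Mx,\qquad\tau=\operatorname{tr}M,\qquad z=\int e^{-Q}\,dp,\qquad\nu=e^{-Q}p/z .
$$

The density $\nu$ is log-concave. First-order optimality in the directions $\theta\theta^\top$ and $\pm M$ gives

$$
\mathbb E_\nu[xx^\top]\preceq R^2I,\qquad\mathbb E_\nu Q=R^2\tau .
$$

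If $M=0$, then $\nu=p$ and (i) holds. Otherwise (F1) gives $\nu(Q\le2\tau)\le\sqrt2\,C_0/R\le1/64$.

Let $S\subseteq E_M$ have $a_0=p(S)>0$, and set $\ell=2\tau+\log(z/a_0)$. Then

$$
e^{-\ell}\le e^{-\tau}a_0/z\le\nu(S)\le1/64,
$$

so $\ell\ge\log64$. Define $\mu_0=p|_S$ and $\mu_1=\nu|_{\{Q>2\tau\}}$. These satisfy

$$
\mu_0\le e^\ell\nu,\qquad\mu_1\le2\nu,\qquad\mu_1\le\frac{2e^{-2\tau}}z\,p=\frac{2e^{-\ell}}{a_0}\,p .
$$

By (F4) and the triangle inequality,

$$
W_1(\mu_0,\mu_1)\le2R\psi(\ell+2+\log2)\le4R\psi\ell=:W.
$$

Apply Lemma 2 with $a_1=a_0e^\ell/2$ and $\lambda=(\log64)/\ell$. The unknown $\ell$ cancels: $3\lambda W=12R\psi\log64\le r$. Therefore

$$
p(S^r)\ge\tfrac14\,a_0\cdot64\cdot2^{-\lambda}\ge8a_0.\qquad∎
$$

**Lemma 4.** *For every locally Lipschitz $H:\mathbb R^d\to[0,1]$ and every $s>0$, there is a $(1/s)$-Lipschitz function $h$ with $\int|H-h|\,dp\le2s\int|\nabla H|\,dp$.*

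*Proof.* Let $X\sim p$ and $Y=X+sG$. Define $g(y)=\mathbb E[H(X)\mid Y=y]$ and $h(x)=\mathbb Eg(x+sG)$. For a unit vector $\theta$,

$$
|\partial_\theta h(x)|=s^{-1}\big|\mathbb E[g(x+sG)\langle\theta,G\rangle]\big|\le1/s.
$$

Jensen's inequality and (F3), applied to the law of $X$ given $Y$, give

$$
\mathbb E|H(X)-h(X)|\le\mathbb E|H(X)-g(Y)|\le2s\,\mathbb E|\nabla H(X)|.\qquad∎
$$

*Proof of Theorem 1.* Rescale so that $\omega=1$, and apply Lemma 3.

In case (i), let $t$ be a $p$-median of $F$. Since $|1-t|\le\int|f-t|\,dp$, inequality (2) gives

$$
\mathrm{TV}(q,p)=\tfrac12\int|f-1|\,dp\le\int|f-t|\,dp\le\int|f-F|\,dp+R\psi\int|\nabla F|\,dp .
$$

In case (ii), take any measurable set $B$ and any locally Lipschitz $H$ with values in $[0,1]$. Let $h$ come from Lemma 4 with $s=4r$, and put

$$
\Delta=\int|\mathbf 1_B-h|\,dp,\qquad S=B\cap E_M\cap\{h\ge1/2\}.
$$

Then $p(B\cap E_M)\le p(S)+2\Delta$. Since $h\ge1/4$ on $S^r$, we also have $8p(S)\le p(S^r)\le p(B)+4\Delta$. It follows that

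$$
p(B\cap E_M)\le\tfrac18p(B)+3\int|\mathbf 1_B-H|\,dp+24r\int|\nabla H|\,dp .
\tag{3}
$$

For $t,u>0$, apply (3) to $B_t=\{f>t\}$ and $H_t=\min\{1,(F-t)_+/u\}$. At almost every point,

$$
\int_0^\infty|\nabla H_t|\,dt\le|\nabla F|,\qquad\int_0^\infty|\mathbf 1_{B_t}-H_t|\,dt\le|f-F|+u .
$$

Integrating (3) over $t$ and letting $u\downarrow0$ yields

$$
\tfrac12\le q(E_M)\le\tfrac18+3\int|f-F|\,dp+24r\int|\nabla F|\,dp .
$$

Thus $\int|f-F|\,dp+8r\int|\nabla F|\,dp\ge1/8\ge\mathrm{TV}(q,p)/8$. ∎

### A.3 Proof of Lemma 1

Let $\hat\mu$ be the empirical measure of the $m$ samples. Half-spaces have VC dimension $d+1$. With probability at least $1-\delta/4$, we therefore have $|\hat\mu(H)-\mu(H)|\le10^{-7}$ for every half-space $H$. We work on this event.

**Tightness.** In the coordinates of Step 1, Chebyshev's inequality for $\hat\mu$ gives $\mu(|\langle\theta,x\rangle|>7|\theta|)\le1/20$ for every $\theta$.

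Fix a nonzero $M\succeq0$ and draw $\theta\sim\mathcal N(0,M)$. Suppose $x^\top Mx>56^2\operatorname{tr}M$. Then $|\langle\theta,x\rangle|>14\sqrt{\operatorname{tr}M}$ with probability at least $0.8$, and $|\theta|\le2\sqrt{\operatorname{tr}M}$ with probability at least $0.75$. Hence $|\langle\theta,x\rangle|>7|\theta|$ with probability at least $1/2$. By Fubini's theorem, the set of such $x$ has $\mu$-measure at most $1/10$.

**Roundedness.** Suppose $p(A)\ge1/5$, so that $\mu\le5p$. Use coordinates in which $p$ is isotropic, and let $\bar x$ and $\hat\Sigma$ be the empirical mean and covariance.

By (F5), all samples satisfy $|X_i|^2\le L:=d(1+\log(40m/\delta))^2$, except with probability $\delta/8$. The matrices $X_iX_i^\top\mathbf 1\{|X_i|^2\le L\}$ have norm at most $L$ and mean at most $5I$. By the matrix Chernoff inequality (Tropp, 2012), their sum has norm above $30m$ with probability at most $d\,2^{-30m/L}$. This is at most $\delta/8$ when the constant in $m$ is large. Outside these events, $\hat\Sigma\preceq30I$.

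Fix a unit vector $\theta$ and put $\xi=\langle\theta,x-\bar x\rangle$. By (F5), $\mu(|\xi|\le1/20)\le1/2$, so $\mathbb E_{\hat\mu}|\xi|\ge1/50$. Since $\mathbb E_{\hat\mu}\xi=0$ and $\mathbb E_{\hat\mu}\xi^2\le30$,

$$
\tfrac1{100}\le\mathbb E_{\hat\mu}\xi_+\le\tfrac1{200}+\sqrt{30\,\hat\mu(\xi\ge1/200)} .
$$

Thus $\hat\mu(\xi\ge1/200)\ge8\cdot10^{-7}$, and so $p(\xi\ge1/200)\ge10^{-7}$. This holds for all $\theta$ simultaneously. Consequently, if $|y-\bar x|\le1/200$, every half-space whose boundary contains $y$ has $p$-measure at least $10^{-7}$.

For any $x_0$, convexity gives $\int e^{-(V(x)+V(x_0))/2}dx\le\int p((x+x_0)/2)\,dx=2^d$. Letting $V(x_0)\to\inf V$ and using Markov's inequality, we obtain

$$
p(V>\inf V+Kd)\le2^de^{-Kd/2}<10^{-7}.
$$

By separation, every such $y$ lies in the convex set $\{V\le\inf V+Kd\}$. As $\sqrt{30}/K\le1/200$, this includes all points $\bar x+\hat\Sigma^{1/2}u$ with $|u|\le1/K$. ∎

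### A.4 Proof of Proposition 1

For $\sigma>0$, define the lower quantile

$$
p_\sigma(x)=\max\{u\ge0:\Pr(p(x+\sigma G)\ge u)\ge0.9\}.
$$

We write $p_\sigma(B)=\int_Bp_\sigma$ and $Z_\sigma=\int p_\sigma$.

**Lemma 5.** *The function $p_\sigma$ is log-concave. Moreover, $p_{2\sigma}\le p_\sigma\le p$ and $Z_\sigma^2\ge Z_{2\sigma}$.*

*Proof.* If $u>p(x)$, the convex set $\{p\ge u\}$ lies in a half-space whose boundary contains $x$. Its probability under $x+\sigma G$ is then at most $1/2$. This proves $p_\sigma\le p$.

For $i=0,1$, the convex sets $\{g:p(x_i+\sigma g)\ge p_\sigma(x_i)\}$ have Gaussian measure at least $0.9$. By log-concavity of the Gaussian measure, so does their Minkowski combination with weights $1-\lambda$ and $\lambda$. For $g$ in that combination,

$$
p\big((1-\lambda)x_0+\lambda x_1+\sigma g\big)\ge p_\sigma(x_0)^{1-\lambda}p_\sigma(x_1)^\lambda .
$$

Hence $p_\sigma$ is log-concave.

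Finally, $(x+y)/2+\sigma g$ is the midpoint of $x+2\sigma g$ and $y$. Therefore $p_\sigma((x+y)/2)\ge\sqrt{p_{2\sigma}(x)p(y)}$. Taking $y=x$ gives $p_\sigma\ge p_{2\sigma}$, and the Prékopa–Leindler inequality gives $Z_\sigma^2\ge Z_{2\sigma}$. ∎

**Lemma 6.** *Let $J=p(A)\Pr(Y\notin A)$, with $Y$ as in Definition 2. There is a Lipschitz function $F:\mathbb R^d\to[0,1]$ such that*

$$
\int|\nabla F|\,p_\eta\le\frac{CJ}{\eta\sqrt k},\qquad\int|F-\mathbf 1_A|\,p_\eta\le CJ .
$$

*Proof.* Let $\Pi$ be the symmetric measure with density $\min\{p(x),p(y)\}\varphi_\eta(x-y)$, where $\varphi_\eta$ is the density of $\eta G$. Its marginals are at most $p$.

We first find a set close to $A$ with little flow across its boundary. The operator $P$ is self-adjoint on $L^2(p)$ with spectrum in $[0,1]$, and $J=\langle\mathbf 1_A,(I-P^k)\mathbf 1_A\rangle$. Put $u=P^k\mathbf 1_A$. Stationarity gives $\int|u-\mathbf 1_A|\,dp=2J$. Since $k\lambda^{2k}(1-\lambda)\le1-\lambda^k$ on $[0,1]$, the spectral theorem gives

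$$
\int(u(x)-u(y))^2\,d\Pi=4\langle u,(I-P)u\rangle\le4J/k .
$$

Let $v$ be $u$ clipped to $[1/3,2/3]$. If $v(x)\ne v(y)$, then either one of the two points lies in $\{1/3<u<2/3\}$, or $|u(x)-u(y)|\ge1/3$. The first set has $p$-measure at most $6J$. The second event has $\Pi$-measure at most $36J$. Hence $\Pi(v(x)\ne v(y))\le48J$, and the Cauchy–Schwarz inequality gives

$$
2\int_{1/3}^{2/3}\Pi\big(\{u>t\}\times\{u\le t\}\big)\,dt=\int|v(x)-v(y)|\,d\Pi\le\frac{14J}{\sqrt k}.
$$

For some $t\in[1/3,2/3]$, the set $B=\{u>t\}$ therefore satisfies

$$
\Pi(B\times B^c)\le21J/\sqrt k,\qquad p(A\triangle B)\le6J.
$$

We now smooth $\mathbf 1_B$. Let $g(x)=\Pr(x+\eta G\in B)$, which is $(1/\eta)$-Lipschitz, and let

$$
D=(B\cap\{g\le0.8\})\cup(B^c\cap\{g\ge0.2\}).
$$

For $x\in D$, with probability at least $0.1$, the point $x+\eta G$ lies on the opposite side of the partition $\{B,B^c\}$ and has density at least $p_\eta(x)$. Since $p(x)\ge p_\eta(x)$, this gives $p_\eta(D)\le20\,\Pi(B\times B^c)$.

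Let $F$ be $(g-0.2)/0.6$ clipped to $[0,1]$. It is $(2/\eta)$-Lipschitz. Outside $D$, we have $F=\mathbf 1_B$ and $\nabla F=0$. Both bounds follow. ∎

**Lemma 7.** *If $p$ is rounded and $c_0$ is small enough, then for $X\sim p$,*

$$
\mathbb E[1-a(X,X+2\eta G)]\le\frac1{3200},\qquad
\Pr\big(p(X/\kappa+\eta G)<e^{-K-1}p(X)\big)\le\frac\varepsilon{20}.
$$

*Proof.* Let $L_t=\{V\le t\}$, and let $\mathbb B$ be the unit ball. For $y\in L_t$ and $u\in\mathbb B$, the point $(y+\rho u)/(1+K\rho)$ is a convex combination of $y$ and $u/K$, with weight at most $K\rho$ on the latter. Since $V(u/K)\le t+Kd$,

$$
L_t+\rho\mathbb B\subseteq(1+K\rho)\,L_{t+K^2d\rho}.
\tag{4}
$$

Put $\beta=2K^2d$. As $\int e^{-t}\operatorname{vol}(L_t)\,dt=1$, inclusion (4) gives $\int e^{-t}\operatorname{vol}(L_t+\rho\mathbb B)\,dt\le e^{\beta\rho}$.

Let $T=V(X)+E$, where $E$ is an independent standard exponential variable. Then $(X,T)$ has density $e^{-t}\mathbf 1\{x\in L_t\}$. Let $\xi\sim\mathcal N(0,1)$. For $y$ at positive distance from the convex set $L_t$, a separating half-space gives

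$$
\Pr(y+\sigma G\in L_t)\le\Pr(\sigma\xi\ge\operatorname{dist}(y,L_t)).
$$

Integrate this against $e^{-t}\,dy\,dt$ over the region where the distance exceeds $\rho\ge0$. If $\beta\sigma\le1$, we obtain

$$
\Pr\big(\operatorname{dist}(X+\sigma G,L_T)>\rho\big)
\le\mathbb E\big[(e^{\beta\sigma\xi}-1)\mathbf 1\{\sigma\xi>\rho\}\big]
\le C\beta\sigma\,e^{-\rho^2/(4\sigma^2)}.
\tag{5}
$$

The last step uses $e^{\beta\sigma\xi}-1\le\beta\sigma\xi e^\xi$ for $\xi>0$, followed by Cauchy–Schwarz. Boundaries of convex sets are null and can be ignored throughout.

For the first claim, note that $a(X,y)=\Pr(y\in L_T\mid X)$. Taking $\rho=0$ and $\sigma=2\eta$ in (5) bounds the expectation by $Cc_0$.

For the second claim, take $\rho=1/(Kd)$ and $\sigma=\kappa\eta$. For small $c_0$, the right-hand side of (5) is at most $Cc_0\varepsilon$. Outside that event, (4) gives $V(X/\kappa+\eta G)\le V(X)+E+K$. The event $E\le1$ has probability above $1/2$ and is independent of $(X,G)$. The probability in the claim is thus at most $2Cc_0\varepsilon$. Choosing $c_0$ small proves both claims. ∎

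*Proof of (a).* If $p_{2\eta}(x)<p(x)/2$, then $\mathbb E[1-a(x,x+2\eta G)]\ge1/20$. Hence $\mu(p_{2\eta}<p/2)\le20\,\mathsf{rej}\le1/20$, and

$$
p_\eta(A)\ge p_{2\eta}(A)\ge0.4\,p(A).
\tag{6}
$$

Tightness, (6) and $p_\eta\le p$ show that $p_\eta|_A$ has width at most $56$.

Apply Theorem 1 with the log-concave target $p_\eta/Z_\eta$ and the approximation $p_\eta|_A$. As test function, use the function of Lemma 6 multiplied by $Z_\eta/p_\eta(A)$. This gives

$$
\frac{p_\eta(A^c)}{Z_\eta}\le\frac{C\,\Gamma J}{p_\eta(A)}\le C_1\Gamma\,\mathsf{ex}
\tag{7}
$$

for a universal $C_1$. Set $C_\star=e^{K+2}(C_1+1)$. By hypothesis, the right-hand side of (7) is at most $1/4$. Thus $Z_\eta\le\frac43p_\eta(A)\le\frac43p(A)$. Lemma 5 and (6) now give

$$
\tfrac{16}9\,p(A)^2\ge Z_\eta^2\ge Z_{2\eta}\ge0.4\,p(A),
$$

so $p(A)\ge1/5$. ∎

*Proof of (b).* Let $H=\{x:p_\eta(x/\kappa)\ge e^{-K-1}p(x)\}$. Lemma 7 and Markov's inequality give $p(H^c)\le\varepsilon/2$. Split $A^c\cap H$ according to whether $x/\kappa\in A$, and recall that $\kappa^d\le e$.

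The part with $x/\kappa\notin A$ has mass at most $e^{K+2}p_\eta(A^c)$. By (7) and $Z_\eta\le1$, this is at most $e^{K+2}C_1\Gamma\,\mathsf{ex}$.

On the other part, $p(x)\le e^{K+1}\min\{p(x),p(x/\kappa)\}$. Its mass is therefore at most

$$
e^{K+2}\int_A\min\{p(\kappa y),p(y)\}\,\mathbf 1\{\kappa y\notin A\}\,dy\le e^{K+2}\,\mathsf{ex}.
$$

Adding the three contributions proves (b). ∎

*Proof of (c).* We have $\mu\le2p$, so Lemma 7 gives $\mathsf{rej}\le1/1600$. By stationarity, $\Pr(Y\notin A)\le2p(A^c)$. The dilation term is at most $2\int p(\kappa x)\mathbf 1\{\kappa x\notin A\}\,dx\le2p(A^c)$. ∎

### A.5 Proof of Theorem 2

Condition on an outcome of Step 1 for which the conclusion of Lemma 1 holds. The summands in Step 2 are independent across samples and lie in $[0,2]$. By the inequalities of Hoeffding and Bernstein, with probability at least $1-\delta/2$,

$$
|\widehat{\mathsf{rej}}-\mathsf{rej}|\le\tfrac1{1600},\qquad
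\mathsf{ex}\le2\,\widehat{\mathsf{ex}}+\zeta,\qquad
\widehat{\mathsf{ex}}\le2\,\mathsf{ex}+\zeta,
$$

where $\zeta=C\log(4/\delta)/N$. Choose the constant in $N$ so that also $C_\star\Gamma\zeta\le\varepsilon/2$.

The inequality $p(A^c)\le U$ is trivial if $U=1$. If $U<1$, then $\mathsf{rej}\le1/400$ and $C_\star\Gamma\,\mathsf{ex}\le U-\varepsilon/2<1$. Proposition 1(a) gives $p(A)\ge1/5$, so $p$ is rounded by Lemma 1. Proposition 1(b) then gives $p(A^c)\le U$.

For the other inequality, suppose $p(A)\ge1/2$. Then $p$ is rounded, and Proposition 1(c) gives $\widehat{\mathsf{rej}}\le1/800$ and

$$
U\le\varepsilon+2C_\star\Gamma\big(8p(A^c)+\zeta\big)\le2\varepsilon+16C_\star\Gamma\,p(A^c).
$$

If $p(A)<1/2$, the last expression exceeds $1$, so the bound holds in that case too. ∎

### A.6 Proofs of Corollaries 2 and 3

*Corollary 2.* Each proposal is accepted with probability $\alpha=Zp(A)/b$, and the accepted points are independent with law $p|_A$. Thus $\mathbb ET=n/\alpha$. Binomial Chernoff bounds give $n/T\in[(1-\varepsilon)\alpha,(1+\varepsilon)\alpha]$ with probability at least $1-\delta$. Combine this with $1-U\le p(A)\le1$ from Theorem 2. ∎

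*Corollary 3.* Draw $X_0\sim q$ and set $b=w(X_0)$. Reject if $b=0$. Otherwise let $A=\{q>0,\ \pi=bq\}$. Run ExitCheck with $k=1$ and accuracy $\varepsilon/2$ on fresh samples from $q$, and reject if any of these samples falls outside $A$. If none does, accept exactly when $U\le\varepsilon$.

If $q=p$, then $p(A)=1$ almost surely, and Theorem 2 gives acceptance with probability at least $1-\delta$.

Suppose $\mathrm{TV}(q,p)>\varepsilon$, and condition on $b>0$. If $q(A^c)>\varepsilon$, all samples lie in $A$ with probability at most $(1-\varepsilon)^N\le\delta$. Otherwise $q|_A=p|_A$ is well defined, and

$$
\mathrm{TV}(q,p)\le\max\{q(A^c),p(A^c)\}.
$$

This forces $p(A^c)>\varepsilon$. Conditional on all lying in $A$, the samples are independent with law $p|_A$. Theorem 2 then gives $U>\varepsilon$ with probability at least $1-\delta$. ∎

### A.7 Proof of Theorem 3

Let $j$ be the largest integer with $j2^j\le1/\varepsilon$. Then $3\le j\le\log_2(1/\varepsilon)\le d$. Consider the cross-polytope

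$$
O=\{x\in\mathbb R^j:\langle s,x\rangle\le1\text{ for all }s\in\{\pm1\}^j\},
$$

and let $O_s$ be the convex hull of $O$ and the point $s/(j-2)$. This point satisfies every constraint except the one indexed by $s$. Hence each point of $O_s\setminus O$ violates exactly that constraint, and these sets are disjoint for distinct $s$.

The polytope $O$ is a union of $2^j$ congruent pyramids with apex $0$. The set $O_s$ contains a further pyramid over the facet $s$, with relative height $2/(j-2)$. Therefore

$$
\frac{\operatorname{vol}(O_s\setminus O)}{\operatorname{vol}(O)}\ge\frac{2^{1-j}}{j-2}>2\varepsilon .
$$

Let $l=\lfloor d/j\rfloor$ and $D=O^l\times[0,1]^{d-jl}$, and let $q$ be uniform on $D$. Obtain $D_{i,s}$ from $D$ by replacing the $i$th copy of $O$ with $O_s$. The null target is $\pi=\mathbf 1_D$, and the alternatives are $\pi=\mathbf 1_{D_{i,s}}$. All are log-concave. Each alternative has $Z>(1+2\varepsilon)\operatorname{vol}(D)$ and $\mathrm{TV}(q,p)>\varepsilon$.

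The sets $D_{i,s}\setminus D$ are pairwise disjoint. By maximality of $j$, their number is

$$
n=l\,2^j\ge\frac d{4j(j+1)\varepsilon}\ge\frac{c\,d}{\varepsilon\log^2(1/\varepsilon)} .
$$

Run an algorithm that makes at most $T$ queries on the null target and on a uniformly random alternative, with the same internal randomness. The two runs coincide unless a query of the null run lies in $D_{i,s}\setminus D$. By disjointness, this has probability at most $T/n$. The acceptance probabilities must differ by at least $1/3$, so $T\ge n/3$.

Given an interval algorithm, accept when its upper endpoint is at most $(1+\varepsilon)\operatorname{vol}(D)$. This accepts the null target with probability at least $2/3$, and each alternative with probability at most $1/6$. The same lower bound follows. ∎
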